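# THE PRICE OF CONSISTENCY IN DYNAMIC NON-MONOTONE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent algorithm for submodular maximization maintains at most $k$ elements and changes at most $C$ of them after each update. For non-monotone objectives under insertions, the best ratio with constant $C$ is $1/4$, and we know of no algorithm that exceeds $1/4$ with any sublinear $C$. In this paper, we determine how the optimal ratio depends on $C$, with both insertions and deletions allowed. For $C=k^\gamma$, it is a step function of $\gamma$: whenever $1/m<\gamma<1/(m-1)$, it converges to the value of an $m$-round online game, and deletions do not change this limit. The top step, $1/2<\gamma<1$, has height exactly $1/2$. For every $C$ between $\log^{11}k$ and $k$, the optimal ratio is
$$\frac14+\Theta\left(\Big(\frac{\log C}{\log k}\Big)^{2/3}\right).$$
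Thus, exceeding $1/4$ by a small constant $\delta$ takes $k^{\Theta(\delta^{3/2})}$ changes per update. A polynomial-time fully dynamic algorithm, CONSISTENTBATCH, attains this rate. The matching impossibility holds for directed cuts, without deletions, even if the whole input is known in advance.

## 1 INTRODUCTION

Submodular functions model the value of summaries, recommendation lists and graph cuts. When the available data change, every replacement in the selected set has a cost for its users. *Consistent submodular maximization* therefore limits the number of changes after each update (Dütting et al., 2024; 2025). For monotone objectives under insertions, constantly many changes come arbitrarily close to the thresholds $2/3$ with unlimited computation (Dütting et al., 2025) and $2-\sqrt2$ with polynomially many queries. Passing the latter takes linearly many changes (Fu et al., 2026).

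Non-monotone objectives have been studied only recently. In the fully dynamic setting, CONSISTENTSAMPLE (Anonymous, 2027) achieves ratio $3-2\sqrt2-\epsilon\approx0.172$ with $\mathcal O(\log k/\epsilon^2)$ consistency, and its query complexity is independent of the number of active elements. For insertions only, Aggarwal (2026) achieves $1/4-\epsilon$ with $\mathcal O(1/\epsilon^2)$ consistency, and proves that any fixed ratio above $1/4$ requires $k^{\Omega(1)}$ changes.

These results concern one end of the trade-off between quality and stability. They do not say whether a sublinear budget can improve on $1/4$, or whether deletions lower the achievable ratio. We ask:

> ***Q1.*** *What is the best approximation ratio for a given consistency budget?*
>
> ***Q2.*** *How much of this ratio is lost when elements can also be deleted?*

**Our Contributions.** We answer both questions under a cardinality constraint.

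- For $1/m<\gamma<1/(m-1)$, the optimal ratio with consistency $k^\gamma$ converges to the value $\alpha_m$ of an $m$-round game with irrevocable decisions. The limit is the same with and without deletions. We show that $\alpha_2=1/2$ and $\alpha_m=1/4+\Theta(m^{-2/3})$ (Theorem 3.1).
- For $\log^{11}k\le C\le k$, we give a polynomial-time, $C$-consistent, fully dynamic algorithm with ratio $1/4+\Omega((\log C/\log k)^{2/3})$ (Theorem 3.2).
- We prove that this advantage over $1/4$ is optimal up to a constant factor throughout the same range, regardless of computation (Theorem 3.2).

**Challenges and Techniques.** With $k^{1/m}$ changes per update, an algorithm can revise its decisions on about $m$ time scales, and a slow decision looks irrevocable from a faster scale. Deletions disturb this picture, because a few deleted elements may carry the whole value of a slow decision. We handle them without knowing how decisions are made. We rehearse the decision many times with independent coins, and pass the elements on which it keeps relying to a faster scale.

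The main difficulty is to win the resulting game. A uniformly random subset achieves $1/4$, and when it does little better, the objective is close to a directed cut. We split the rounds into $G$ groups of $s$ rounds. Negative correlation gains order $1/s$ on arcs within a group, and favoring later groups gains order $1/G^2$ on arcs pointing to earlier ones. Taking $s=G^2$ gives $m^{-2/3}$. However, paying the error of the cut approximation once per group would erase this gain. We create the negative correlation with a martingale that stays within $\mathcal O(1/G)$ of its mean. Each group's error is then multiplied by $\mathcal O(1/G)$, and the errors together cost no more than a constant times one of them.

### 1.1 Additional Related Work

**Consistent and online maximization.** Randomly timed checkpoints with gradual replacement come from Dütting et al. (2025; 2026). Buchbinder et al. (2015) proved that $1/4$ is optimal for irrevocable online decisions. Aggarwal (2026) transferred this bound to consistent algorithms by replacing vertices with shrinking blocks of copies and letting the arc weights grow. Appendix C uses this device.

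**Dynamic maximization.** For the unconstrained problem, Hajiaghayi (2026) obtains $1/4+\Omega(m^{-2})$ with $\widetilde{\mathcal O}_m(n^{1/m})$ amortized *queries*. That work does not address consistency. It uses a geometric hierarchy, negative correlation between levels, and the principle that a nearly tight random subset forces a nearly quadratic objective. Lemma A.1 is a version of this principle. Our subroutines also build on random greedy (Buchbinder et al., 2014), sampled greedy (Feldman et al., 2017), and greedy algorithms that grow several sets together (Han et al., 2020).

**Directed cuts.** Following Alon et al. (2007), Ai et al. (2023) study the fraction of the weight that a directed cut can always capture in an acyclic digraph whose longest path has $\nu$ vertices. They place it between $1/4+\Omega(\nu^{-2/3})$ and $1/4+\mathcal O(\nu^{-1/2})$. Combining correlated groups with a drift between groups is their idea. Lemma C.2 tapers their sliding-window construction to obtain $1/4+\mathcal O(\nu^{-2/3})$.

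### 1.2 Preliminaries

Throughout, $f$ is nonnegative and submodular, with $f(\emptyset)=0$. We write $f(B\mid A)=f(A\cup B)-f(A)$ and $z^+=\max\{z,0\}$. Logarithms have base two. An oblivious adversary inserts or deletes one element per update, starting from the empty set, and inserts no element twice. Let $X_t$ be the active set, $n=\max_t|X_t|$, and $\mathrm{OPT}_t=\max\{f(S):S\subseteq X_t,\ |S|\le k\}$. As in Anonymous (2027), queries may involve elements that have since been deleted.

An algorithm maintains $S_t\subseteq X_t$ with $|S_t|\le k$. It has ratio $\alpha$ if $\mathbb Ef(S_t)\ge\alpha\,\mathrm{OPT}_t$ for all $t$. It is $C$-consistent if $|S_t\triangle S_{t-1}|\le C$ always holds. Let $\rho(k,C)$ be the supremum of the ratios of such algorithms, with unlimited computation. Define $\rho_{\rm ins}(k,C)\ge\rho(k,C)$ likewise for insertion-only inputs.

**The $m$-round game.** An instance, fixed in advance, consists of an integer $\kappa\ge1$, disjoint finite batches $Y_1,\dots,Y_m$, and a function $f$ on their union. Batches may be empty. In round $j$, the player sees $f$ on $Y_1\cup\dots\cup Y_j$ and irrevocably chooses $A_j\subseteq Y_j$. The only constraint is $|A_1|\le\kappa$. A randomized strategy has ratio $\alpha$ if
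$$\mathbb Ef(A_1\cup\dots\cup A_m)\ge\alpha\cdot\mathrm{opt},\qquad \mathrm{opt}:=\max\{f(O):|O\cap Y_1|\le\kappa\},$$
on every instance. Let $\alpha_m$ be the supremum of these ratios.

We use three standard facts about a submodular function $h$ and a random set $W$.

- **(F1)** If $h\ge0$ and every element lies in $W$ with probability at most $p$, then $\mathbb Eh(W)\ge(1-p)h(\emptyset)$ (Buchbinder et al., 2014).
- **(F2)** If $W\subseteq B$ contains each element of $B$ with probability $p$, then $\mathbb Eh(W)\ge(1-p)h(\emptyset)+p\,h(B)$ (Feige et al., 2011).
- **(F3)** Randomized pipage rounding turns $x\in[0,1]^Y$ with $\sum_ux_u\le\kappa$ into a set $W$ with $|W|\le\kappa$. Its law depends only on $x$, and $\mathbb Eh(W)$ is at least the multilinear extension of $h$ at $x$ (Calinescu et al., 2011).

## 2 ALGORITHM DESIGN

CONSISTENTBATCH turns any strategy $\Pi$ for the game into a consistent fully dynamic algorithm. We describe this reduction first and then our strategy. Their analyses are in Appendices B and A, respectively.

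### 2.1 OVERALL ALGORITHM

Fix integers $m\ge2$ and $q\ge\max\{3,m\}$ such that $R:=\lfloor k^{1/m}\rfloor\ge2q^2$. Algorithm 1 keeps one play of the game and rebuilds its $j$th batch every $d_j$ updates. The active part of this play is a target, which the public solution approaches at a bounded speed.

**Algorithm 1** CONSISTENTBATCH$(\Pi,m,q)$

1. Set $d_j\leftarrow R^{m-j}$ and $\kappa\leftarrow k-2qd_1$. Draw $\xi$ uniformly from $\{0,\dots,d_1-1\}$.
2. Play $\Pi$ on $m$ empty batches, saving its state after each round. Set $S_0=\widehat S_0=\emptyset$.
3. At each update $t$:
   1. Let $i$ be the smallest index such that $d_i$ divides $t+\xi$.
   2. For $j=i,\dots,m$, rebuild level $j$:
      - $U\leftarrow X_t\setminus(Y_1\cup\dots\cup Y_{j-1})$.
      - $Y_j\leftarrow$ PEEL$(j,U)$ if $j<m$, and $Y_j\leftarrow U$ if $j=m$.
      - Resume $\Pi$ from its state after round $j-1$ (restart it if $j=1$). Play round $j$ with fresh coins to obtain $A_j$, and save the state.
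   3. $\widehat S_t\leftarrow(A_1\cup\dots\cup A_m)\cap X_t$.
   4. Move from $S_{t-1}\cap X_t$ toward $\widehat S_t$, removals first, until it is reached or $4mq^2R$ changes have been made. Output the result as $S_t$.

### 2.2 DELETION-ROBUST BATCHES

For a set $B$ and $u\in B$, let $w_B(u)$ be the positive part of the marginal of $u$ to the elements of $B$ inserted before it. The *share* of $u$ is $s_B(u)=w_B(u)/w_B(B)$. Shares are zero outside $B$, and when $w_B(B)=0$. Algorithm 2 withholds elements that accumulate large shares in trial plays. It never looks at the real play, so the batches are independent of that play's coins.

**Algorithm 2** PEEL$(j,U)$

1. Set $Y\leftarrow U$, give every element load zero, and draw $r$ uniformly from $\{0,\dots,qd_j-1\}$.
2. Repeat $r$ times:
   - Run an independent play of $\Pi$ on $Y_1,\dots,Y_{j-1},Y$, and let $B$ be its choice in round $j$.
   - Add $s_B(u)$ to the load of each $u$. Remove from $Y$ all elements with load at least one.
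3. Return $Y$.

### 2.3 A STRATEGY FOR THE GAME

Set $G=\lceil m^{1/3}\rceil$, $\mu=1/(640G)$ and $\theta=1/(4G^2)$. Split rounds $2,\dots,m$ into $G$ consecutive groups of $G^2$ rounds, padding with empty batches. We use four rules for these rounds.

- **HALF** takes every element independently with probability $1/2$.
- **TILT** draws $g$ uniformly from $\{1,\dots,G\}$. It takes elements independently, with probability $1/2-\mu$ in the first $g$ groups and $1/2$ afterwards.
- **FILTER** scans the elements and takes each with probability $1/2$ if its current marginal is positive.
- **FEEDBACK** runs Algorithm 3 in each group.

**Algorithm 3** FEEDBACK (one group)

1. Set $p_1\leftarrow1/2$.
2. In the $i$th round of the group, with $A^-$ denoting everything chosen so far:
   1. Draw $x_i\sim\mathrm{Bernoulli}(p_i)$ and set $L_1=\dots=L_5=\emptyset$.
   2. Make $2+x_i$ passes over the batch. Add each scanned $u$ to a set $L_j$ maximizing $f(u\mid A^-\cup L_j)$, provided this marginal is positive.
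   3. Play one of $L_1,\dots,L_5$, uniformly at random.
   4. If $|p_i-\frac12|<\frac1{4G}$, set $p_{i+1}\leftarrow p_i-\theta(x_i-p_i)$. Otherwise set $p_{i+1}\leftarrow p_i$.

Scan orders and tie-breaking are fixed. The first round needs its own rule. **WIDEGREEDY** sets $N=\lceil3\kappa/2\rceil$ and makes $\kappa$ steps from the empty set. In each step it forms a pool of the $N$ elements of $Y_1$ with the largest positive marginals, or of all elements with positive marginal if there are fewer. It then adds at most one element, choosing each member of the pool with probability $1/N$.

Our strategy $\Pi^\star$ is a mixture. With probability $63/64$, it uses WIDEGREEDY followed by FILTER. Otherwise it sets $A_1=\emptyset$ and uses HALF, TILT, FILTER or FEEDBACK, with probabilities proportional to $K,1,1,1$. Here $K$ is the absolute constant in the proof of Lemma A.6.

## 3 THEORETICAL ANALYSIS

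We outline the argument and then state the results.

**Approximation Ratio.** Let $Q$ be the part of an optimal set that arrives after round 1. The mixture of the four rules earns $(1/4+\Omega(m^{-2/3}))f(Q)$. WIDEGREEDY followed by FILTER earns $f(Q)/4$, plus a fraction strictly above $1/4$ of the remaining optimal value. This surplus pays for occasionally ignoring the first batch. In the dynamic algorithm, deletions, reserved capacity and unfinished moves cost at most $4m/q$ in the ratio.

**Consistency.** Line 3.4 enforces the consistency bound. A rebuild starting at level $j$ moves the target by at most $2qRd_j$ elements. The public solution therefore equals the target unless some level was rebuilt very recently, and the random shift makes this unlikely.

**Query Complexity.** A play of $\Pi^\star$ uses $\mathcal O(nk)$ queries. Level $j$ runs $\mathcal O(qd_j)$ plays once every $d_j$ updates.

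**Optimality.** Replace the elements of successive batches by fewer and fewer copies. A consistent algorithm then cannot noticeably revise an earlier batch, so it plays the game. A weighted acyclic digraph without large directed cuts gives the quantitative bound.

**Theorem 3.1.** *For every $m\ge2$ and every $\gamma$ with $1/m<\gamma<1/(m-1)$,*
$$\lim_{k\to\infty}\rho(k,k^\gamma)=\lim_{k\to\infty}\rho_{\rm ins}(k,k^\gamma)=\alpha_m .$$
*Moreover, $\alpha_2=1/2$ and $\alpha_m=1/4+\Theta(m^{-2/3})$.*

**Theorem 3.2.** *For all sufficiently large $k$ and all integers $C$ with $\log^{11}k\le C\le k$, both $\rho(k,C)$ and $\rho_{\rm ins}(k,C)$ are*
$$\frac14+\Theta\left(\Big(\frac{\log C}{\log k}\Big)^{2/3}\right),$$
*with absolute constants. The lower bound is attained by a polynomial-time algorithm with $\mathcal O(nk\log^3k)$ expected queries per update. The upper bound holds for weighted directed cut functions, even if the algorithm knows the function and the update sequence in advance.*

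## 4 CONCLUSION

For non-monotone objectives, the optimal ratio climbs from $1/4$ to $1/2$ through infinitely many steps as the consistency exponent grows, and deletions change none of the steps. We have not optimized the constants, and we do not determine $\alpha_m$ exactly for $m\ge3$. Unlike CONSISTENTSAMPLE, our algorithm has a query complexity that depends on $n$. Whether the same trade-off is possible without this dependence remains open.

# APPENDIX

## A SUPPORTING ALGORITHMS AND ANALYSIS

In Sections A.1–A.3, we take $A_1=\emptyset$. Fix any $Q\subseteq Y_2\cup\dots\cup Y_m$ with $f(Q)>0$, and scale so that $f(Q)=1$. Let $Z$ be the rest of these batches. Define $\sigma$ by letting $1/4+\sigma$ be the expected value of HALF. The subscripts $g$, $\le g$ and $>g$ restrict a set to the corresponding groups. All constants in $\mathcal O(\cdot)$ are absolute.

### A.1 THE HALF RULE

The first lemma approximates $f$ by a cut from $Q$ to $Z$. One can read $e^S(u)$ as the weight of the arcs from $S$ to $u$. We write $e^S(T)=\sum_{u\in T}e^S(u)$.

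**Lemma A.1.** *We have $\sigma\ge0$. There are weights $0=e^\emptyset(u)\le e^S(u)\le e^Q(u)$, for $S\subseteq Q$ and $u\in Z$, such that for all $S\subseteq Q$ and $T\subseteq Z$,*
$$|f(S\cup T)-e^S(Z\setminus T)|\le32\sigma,\qquad |e^S(T)+e^{Q\setminus S}(T)-e^Q(T)|\le112\sigma .$$
*In particular, $|e^Q(Z)-1|\le32\sigma$.*

*Proof.* Put $\bar S=Q\setminus S$ and $\bar T=Z\setminus T$. Consider the $4\times4$ array of values $f(S'\cup T')$, with rows $S'=\emptyset,S,\bar S,Q$ and columns $T'=\emptyset,T,\bar T,Z$. Applying (F2) successively to $S,\bar S,T,\bar T$ shows that its entries sum to at most $4+16\sigma$.

By submodularity and nonnegativity, row $S'$ sums to at least $2f(S')$. These four bounds total at least $4$. Hence $\sigma\ge0$, and no row exceeds its bound by more than $16\sigma$. Row $S$ gives
$$f(S\cup T)+f(S\cup\bar T)\le f(S)+16\sigma.\tag{1}$$
Likewise, column $T'$ sums to at least $2f(Q\cup T')$, and these bounds total at least $4$. Column $T$ and submodularity give
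$$0\le f(S\cup T)+f(\bar S\cup T)-f(Q\cup T)\le16\sigma.\tag{2}$$

Order $Z$ arbitrarily, and let $\ell^S(u)=-f(u\mid S\cup\{v\in Z:v<u\})$. Submodularity gives $f(S\cup T)\ge f(S)-\ell^S(T)$ for every $T$, and telescoping gives $\ell^S(Z)\le f(S)$. Using the former for both $T$ and $\bar T$, together with (1), we obtain
$$\ell^S(\bar T)\le f(S\cup T)\le\ell^S(\bar T)+16\sigma .$$
By (1), $0\le f(T)\le16\sigma$, so $|\ell^\emptyset(\bar T)|\le16\sigma$. Set $e^S=\ell^S-\ell^\emptyset$, which is nondecreasing in $S$ by submodularity. The first claimed inequality follows. Applying it to the three terms of (2), with $\bar T$ in place of $T$, gives the second. □

For each group $g$, define
$$a_g=e^{Q_{\le g}}(Z_{>g}),\qquad b_g=e^{Q_{>g}}(Z_{\le g}),\qquad c_g=e^{Q_{\le g}}(Z_g),$$
and let $\bar a,\bar b,\bar c$ be their averages over $g$. Lemma A.1 gives $b_g+c_g\ge e^Q(Z_g)-112\sigma$. Averaging yields
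$$\bar b+\bar c\ge1/G-\mathcal O(\sigma).\tag{3}$$

### A.2 THE TILT AND FILTER RULES

TILT gains on the backward arcs counted by $\bar b$ and loses on the forward arcs counted by $\bar a$. FILTER recovers this loss.

**Lemma A.2.** *TILT has expected value at least $\frac14-\mu^2+\frac\mu2(\bar b-\bar a)-\mathcal O(\sigma)$.*

*Proof.* Fix $g$. By (F2), the expected value does not increase if each of $Q_{\le g},Q_{>g},Z_{\le g},Z_{>g}$ is taken whole or omitted, independently and at its own rate. By Lemma A.1, the value is then, up to $\mathcal O(\sigma)$, the sum of $e^S(T)$ over the taken parts $S$ of $Q$ and the omitted parts $T$ of $Z$. The probabilities that a pair contributes are:

| | $Z_{\le g}$ | $Z_{>g}$ |
|---|---|---|
| $Q_{\le g}$ | $1/4-\mu^2$ | $1/4-\mu/2$ |
| $Q_{>g}$ | $1/4+\mu/2$ | $1/4$ |

The four weights are nonnegative and sum to $1\pm\mathcal O(\sigma)$. The off-diagonal weights are $a_g$ and $b_g$. Averaging over $g$ proves the claim. □

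Consider a consecutive part $I$ of the scan made by FILTER, with solutions $A^-$ before it and $A^+$ after it. The expected gain on $I$ is half the expected sum of the positive marginals seen there. By submodularity, that sum is at least $f(A^+\cup(Q\cap I))-f(A^-)$. Thus, for any starting solution,
$$\mathbb E[f(A^+)-f(A^-)]\ge\tfrac12\,\mathbb E[f(A^+\cup(Q\cap I))-f(A^-)].\tag{4}$$

**Lemma A.3.** *FILTER has expected value at least $\frac14+\frac{\bar a}4-\mathcal O(\sigma)$.*

*Proof.* Let $A$ be the final set and $T=A\cap Z$. Applying (4) to the first $g$ groups and to the remaining groups gives
$$2\,\mathbb Ef(A)\ge\mathbb Ef(A_{\le g}\cup Q_{\le g})+\mathbb E[f(A\cup Q_{>g})-f(A_{\le g})].$$
Every element lies in $A$ with probability at most $1/2$, and $A_{\le g}$ misses $Z_{>g}$. By Lemma A.1, the first term is at least $\frac12e^{Q_{\le g}}(Z)+\frac12a_g-\mathcal O(\sigma)$.

Every accepted element had a positive marginal, so submodularity gives $f(A_{\le g}\cup T)\ge f(A_{\le g})$. Consequently,
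$$f(A\cup Q_{>g})-f(A_{\le g})\ge f(Q_{>g}\mid A_{\le g}\cup T)\ge f(Q_{>g}\mid Q_{\le g}\cup T).$$
By Lemma A.1, the right side is at least $e^{Q_{>g}}(Z\setminus T)-\mathcal O(\sigma)$. The second term is therefore at least $\frac12e^{Q_{>g}}(Z)-\mathcal O(\sigma)$. Adding gives $2\,\mathbb Ef(A)\ge\frac12+\frac12a_g-\mathcal O(\sigma)$ for every $g$. □

### A.3 THE FEEDBACK RULE

Within a group, $(p_i)$ is a martingale with mean $1/2$, and $|p_i-\frac12|\le\frac1{4G}+\theta\le\frac1{2G}$. Put $\pi_i=(2+p_i)/5$, which is also a martingale with mean $1/2$. We first analyze one round.

**Lemma A.4.** *In the $i$th round of a group, let $B$ be the set played and $Q'$ the part of $Q$ in the batch. Then*
$$\mathbb Ef(B\mid A^-)\ge\mathbb E[\pi_{i+1}f(B\cup Q'\mid A^-)].\tag{5}$$
*Every element $u$ of the batch satisfies $\Pr[u\in B]\le1/2$ and*
$$\mathbb E[\pi_{i+1}\mathbf 1\{u\in B\}]\le\tfrac14-\tfrac\theta{320}.\tag{6}$$

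*Proof.* For (5), condition on the history before the round, and consider all three possible passes. Let $M_r(u)$ be the gain from $u$ in pass $r$, or zero if $u$ is not added. Let $M_r=\sum_uM_r(u)$. The sets only grow, so $M_1(u)\ge M_2(u)\ge M_3(u)\ge0$.

After pass $r$, all five marginals of $u$ are at most $M_r(u)$. If $M_r(u)>0$, then $u$ already lies in $r$ of the sets. Hence, after pass $r$,
$$\sum_jf(L_j\mid A^-)=\sum_{l\le r}M_l,\qquad\sum_jf(L_j\cup Q'\mid A^-)\le\sum_{l\le r}M_l+(5-r)M_r .$$
With $D_1=M_1-M_2\ge0$ and $D_2=M_2-M_3\ge0$, these give
$$5\,\mathbb Ef(B\mid A^-)=D_1+2D_2+5\pi_iM_3,$$
$$5\,\mathbb E[f(B\cup Q'\mid A^-)\mid x_i]\le D_1+(5-3x_i)D_2+5M_3 .$$
Multiply the second line by $\pi_{i+1}$, average over $x_i$, and compare coefficients. For $D_1$ and $M_3$, use $\mathbb E\pi_{i+1}=\pi_i\le1$. For $D_2$, use $\pi_{i+1}\ge\pi_i-\theta/5$ and $\theta\le1/4$ to get
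$$\mathbb E[\pi_{i+1}(5-3x_i)]\le5\pi_i-3p_i\Big(\pi_i-\frac\theta5\Big)=\frac{10-p_i-3p_i^2+3p_i\theta}5\le2 .$$
This proves (5).

Now remove the conditioning. Given the history and $x_i$, the probability that $u\in B$ is at most $(2+x_i)/5$, whose mean is $1/2$. Summing the variances of the martingale increments gives $\mathrm{Var}(p_i)\le G^2\theta^2/4=\theta/16$. By Chebyshev's inequality, the event $\mathcal E=\{|p_i-\frac12|<\frac1{4G}\}$ has probability at least $3/4$. On this event, $p_i(1-p_i)\ge3/16$. Thus
$$\mathrm{Cov}(p_{i+1},x_i)=\mathrm{Var}(p_i)-\theta\,\mathbb E[\mathbf 1_{\mathcal E}\,p_i(1-p_i)]\le-\frac{5\theta}{64}.$$
The left side of (6) is at most $\mathbb E[\pi_{i+1}(2+x_i)/5]=\frac14+\frac1{25}\mathrm{Cov}(p_{i+1},x_i)$, which proves (6). □

The martingale property lets us give all rounds of a group the same weight, so that (5) telescopes.

**Lemma A.5.** *FEEDBACK has expected value at least $\frac14+\frac\mu2\bar c-\mathcal O(\sigma)$.*

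*Proof.* Let $A$ be the final set, $\Psi_g=f(A_{\le g}\cup Q_{\le g})$, and $\pi^{(g)}$ the value of $\pi$ after the last round of group $g$. Its conditional mean after round $i$ of that group is $\pi_{i+1}$, so it may replace $\pi_{i+1}$ in (5) and (6). Its conditional mean before the group is $1/2$.

By submodularity, the terms $f(B\cup Q'\mid A^-)$ of group $g$ sum to at least $\Psi_g-\Psi_{g-1}$. Therefore
$$\mathbb Ef(A)\ge\sum_g\mathbb E[\pi^{(g)}(\Psi_g-\Psi_{g-1})]=\tfrac12\mathbb E\Psi_G+\sum_g\mathbb E[(\pi^{(g)}-\tfrac12)\Psi_g].$$
Put $z_u=\frac14-\frac12\Pr[u\in A]\ge0$. Lemma A.1 gives
$$\tfrac12\mathbb E\Psi_G\ge\tfrac14+\sum_{u\in Z}e^Q(u)z_u-\mathcal O(\sigma).$$
It also shows that $\Psi_g$ is within $32\sigma$ of $e^{Q_{\le g}}(Z)-e^{Q_{\le g}}(A\cap Z_{\le g})$. The constant term and the terms from earlier groups are uncorrelated with $\pi^{(g)}$. Since $|\pi^{(g)}-\frac12|\le\frac1{10G}$, inequality (6) yields
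$$\mathbb E[(\pi^{(g)}-\tfrac12)\Psi_g]\ge\sum_{u\in Z_g}e^{Q_{\le g}}(u)\Big(\frac\theta{320}-z_u\Big)-\mathcal O(\sigma/G).$$
Sum these bounds. The terms containing $z_u$ have a nonnegative total, because $e^{Q_{\le g}}\le e^Q$. Finally, $\theta G/320=\mu/2$. □

**Lemma A.6.** *The mixture of the four rules has expected value at least $(\frac14+\delta_m)f(Q)$ for every $Q\subseteq Y_2\cup\dots\cup Y_m$, where $\delta_m=\Omega(m^{-2/3})$ and $\delta_m\le3/4$.*

*Proof.* The case $f(Q)=0$ is trivial, so let $f(Q)=1$. By (3) and Lemmas A.2, A.3 and A.5, there is an absolute constant $K$ such that the values of TILT, FILTER and FEEDBACK sum to at least
$$\frac34+\frac\mu{2G}-\mu^2-K\sigma\ge\frac34+\frac\mu{4G}-K\sigma .$$
Add $K$ times the value $\frac14+\sigma$ of HALF and divide by $K+3$. This proves the claim with $\delta_m=\mu/(4G(K+3))$. □

### A.4 THE WIDEGREEDY RULE

We now include the first batch. Scale so that $\mathrm{opt}=1$. Write an optimal set as $P\cup Q$, where $P$ is its part in $Y_1$. Put $\Delta=1-f(Q)$, so that $0\le\Delta\le f(P)$.

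**Lemma A.7.** *WIDEGREEDY followed by FILTER has expected value at least $\frac14+\frac\Delta{60}-\mathcal O(1/\kappa)$.*

*Proof.* Let $B_t$ be the set after $t$ steps, $v_t=\mathbb Ef(B_t)$, $\eta=1/N$ and $r_t=(1-\eta)^t$. We may assume that $\kappa$ is large. Then $r_\kappa\ge1/2$, since $r_\kappa\to e^{-2/3}$. For $B\subseteq Y_1$, define
$$f_Q(B)=f(B\cup Q),\qquad h(B)=\min_{T\subseteq Y_2\cup\dots\cup Y_m}f(B\cup Q\cup T),\qquad\phi_t=f_Q+\Big(\frac1{r_t}-1\Big)h .$$
Partial minimization preserves submodularity, so these functions are nonnegative and submodular. Evaluating $h(B\cup\{u\})$ at the minimizer for $B$ shows that $h(u\mid B)\le f_Q(u\mid B)\le f(u\mid B)$. Hence
$$h(u\mid B)\le r_t\,\phi_t(u\mid B)\le f(u\mid B).\tag{7}$$

*The later rounds.* Given $B=B_\kappa$, FILTER takes each later element with probability at most $1/2$. Apply (F1) to the nonnegative function $T\mapsto f(B\cup Q\cup T)-h(B)$, and then use (4). The final set $A$ satisfies
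$$\mathbb Ef(A)\ge\tfrac12v_\kappa+\tfrac14\mathbb E[f_Q(B_\kappa)+h(B_\kappa)]\ge\tfrac14(1-y_\kappa),\qquad y_t:=1-\mathbb E\phi_t(B_t)-2v_t.\tag{8}$$
We have $y_0=\Delta$, and it remains to bound $y_\kappa$.

*One step.* Let $H$ be the pool at $B_t$. Fix $W\in\{\emptyset,P\}$ and put $B=B_t\cup W$. By (7), the negative terms of $\sum_{u\in H}\phi_{t+1}(u\mid B)$ total at least $-h(B)/r_{t+1}$, since $h$ is nonnegative and submodular. Also, $\phi_{t+1}=\phi_t+\eta h/r_{t+1}$. Therefore
$$\mathbb E[\phi_{t+1}(B_{t+1}\cup W)\mid B_t]\ge\phi_t(B)+\eta\sum_{u\in H}\phi_{t+1}(u\mid B)^+.\tag{9}$$
Let $I_t$ and $J_t$ be the expected sums of $\phi_{t+1}(u\mid B_t)^+$ over $P\cap H$ and $P\setminus H$, respectively. Taking $W=P$ in (9) gives $\mathbb E\phi_{t+1}(B_t\cup P)\ge\mathbb E\phi_t(B_t\cup P)\ge1$. Since $h(B_t)\le\mathrm{opt}=1$, we have $\phi_{t+1}(B_t)\le\phi_t(B_t)+2\eta$. By submodularity,
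$$I_t+J_t\ge1-\mathbb E\phi_t(B_t)-2\eta=y_t+2v_t-2\eta.\tag{10}$$

If some element of $P\setminus H$ has a positive marginal under $f$, then $|H|=N$, and so $|H\setminus P|\ge\frac32|P\setminus H|$. The pool holds the largest marginals, so in all cases
$$\sum_{u\in H}f(u\mid B_t)\ge\sum_{u\in P\cap H}f(u\mid B_t)+\frac32\sum_{u\in P\setminus H}f(u\mid B_t)^+.\tag{11}$$
With (7), this gives $v_{t+1}-v_t\ge\eta r_{t+1}(I_t+\frac32J_t)$. Taking $W=\emptyset$ in (9) shows that $\mathbb E\phi_t(B_t)$ grows by at least $\eta I_t$. Thus
$$y_t-y_{t+1}\ge3\eta r_{t+1}(I_t+J_t).$$
Each element lies in $B_t$ with probability at most $1-r_t$. So (11) and (F1) also give $v_{t+1}-v_t\ge\eta(r_t\Delta-v_t)$, and induction gives $v_t\ge t\eta r_t\Delta$. Combining these bounds with (10),
$$y_{t+1}\le(1-3\eta r_{t+1})y_t-6\eta\,(t\eta)\,r_tr_{t+1}\Delta+6\eta^2.\tag{12}$$

*Solving the recurrence.* Let $y(x)$ solve $y'=-3e^{-x}y-6xe^{-2x}\Delta$ with $y(0)=\Delta$. Since $r_t=e^{-t\eta}+\mathcal O(\eta)$, the values $y(t\eta)$ satisfy (12) with equality up to $\mathcal O(\eta^2)$. The coefficient of $y_t$ lies in $[0,1]$, so $y_\kappa\le y(2/3)+\mathcal O(\eta)$.

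Put $\Lambda(x)=3(1-e^{-x})$. Then $4/3<\Lambda(2/3)<3/2$, and concavity gives $\Lambda(x)\ge2x$ on $[0,2/3]$. Hence
$$e^{\Lambda(2/3)}y(2/3)=\Delta\Big(1-\int_0^{2/3}6x\,e^{\Lambda(x)-2x}\,dx\Big)\le-\frac\Delta3 .$$
As $e^{3/2}<5$, we get $y_\kappa\le-\Delta/15+\mathcal O(\eta)$. Substituting in (8) proves the lemma. □

**Theorem A.8.** *With budget $\kappa$, the strategy $\Pi^\star$ has ratio at least $\frac14+\frac{\delta_m}{64}-\mathcal O(1/\kappa)$.*

*Proof.* By Lemmas A.6 and A.7, its value is at least
$$\frac{63}{64}\Big(\frac14+\frac\Delta{60}\Big)+\frac1{64}\Big(\frac14+\delta_m\Big)(1-\Delta)-\mathcal O(1/\kappa).$$
The coefficient of $\Delta$ is positive, since $63/60>1\ge\frac14+\delta_m$. □

## B ANALYSIS OF CONSISTENTBATCH

### B.1 CONSISTENCY

We first bound how often the public solution lags behind its target.

**Lemma B.1.** *Algorithm 1 is feasible and $(4mq^2R+1)$-consistent. For each $t$, with probability at least $1-m/q$ over $\xi$, we have $S_t=\widehat S_t$ for every outcome of the other coins.*

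*Proof.* A trial in PEEL adds total load at most one, so at most $qd_j$ elements are withheld at level $j$. Until level $j$ is next rebuilt, all deeper batches lie within the withheld elements and the new arrivals. This is a set of size at most $2qd_j$. Taking $j=1$ gives $|\widehat S_t|\le\kappa+2qd_1=k$. Making removals first then keeps $|S_t|\le k$. The update itself forces at most one change beyond Line 3.4.

Let $u_t=|\widehat S_t\triangle(\widehat S_{t-1}\cap X_t)|$, and let $i$ be the first level rebuilt at time $t$. If $i\ge2$, the preceding bound gives $u_t\le2qd_{i-1}=2qRd_i$. If $i=1$, then $u_t\le2k\le2(R+1)^m\le2qRd_1$, because $R\ge m$ and $q\ge3$.

Call $\xi$ good for $t$ if $((t+\xi)\bmod d_j)+1>d_j/q$ for all $j$. Each condition fails with probability at most $1/q$. Suppose that $\xi$ is good, and consider the last $\ell$ updates up to $t$. If they include a rebuild of level $j$, then $\ell>d_j/q$, so they include at most $\ell/d_j+1\le2q\ell/d_j$ such rebuilds. The values $u_\tau$ in this interval therefore sum to at most $4mq^2R\ell$.

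The distance $D_t=|S_t\triangle\widehat S_t|$ satisfies $D_0=0$ and $D_t\le(D_{t-1}+u_t-4mq^2R)^+$. If $D_t>0$, summing from the last time at which the distance was zero contradicts the interval bound. □

### B.2 APPROXIMATION RATIO

The next lemma shows that no small fixed set carries much of a choice.

**Lemma B.2.** *Fix $\xi$, a time at which level $j<m$ is rebuilt, and a set $D$ with $|D|\le d_j$. The resulting choice satisfies $\mathbb E\,s_{A_j}(D)\le2/q$.*

*Proof.* Condition on $Y_1,\dots,Y_{j-1}$, but not on the real play. Imagine that the loop of PEEL continues for $qd_j$ trials. No load exceeds two, since a trial adds at most one and an element is removed once its load reaches one.

The real play is independent of all trials. Given $r$ and the first $r$ trials, $A_j$ therefore has the same law as the choice in trial $r+1$. Since $r$ is uniform, $\mathbb E\,s_{A_j}(D)$ is the expected final load of $D$ divided by $qd_j$. This is at most $2/q$. □

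**Theorem B.3.** *If $\Pi$ has ratio $\alpha$ for budget $\kappa$, then Algorithm 1 has ratio at least $\alpha-4m/q$.*

*Proof.* Fix $t$ and $\xi$, and let $\mathcal Y$ denote the current batches. Given $\mathcal Y$, the current set $A=\bigcup_jA_j$ is distributed as a play of $\Pi$ on $\mathcal Y$. Thus $\mathbb E[f(A)\mid\mathcal Y]\ge\alpha\cdot\mathrm{opt}$, where $\mathrm{opt}$ is the benchmark of that instance.

Let $D^j$ be the set of elements deleted since level $j$ was last rebuilt or initialized. It is determined by $t$ and $\xi$, has size at most $d_j$, and is empty for $j=m$. Removing the inactive elements of $A$ in reverse order of insertion loses at most $\sum_jw_{A_j}(A_j\cap D^j)$, by submodularity. Moreover,
$$w_{A_j}(A_j)\le f(\{u\in A_j:w_{A_j}(u)>0\})\le\mathrm{opt}.$$
Hence $\mathbb E[f(\widehat S_t)\mid\mathcal Y]\ge\lambda\cdot\mathrm{opt}$, where $\lambda=\alpha-\sum_j\mathbb E[s_{A_j}(D^j)\mid\mathcal Y]$.

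The batches cover $X_t$, and $\kappa\ge k-2qk/R\ge(1-1/q)k$. If an optimal solution at time $t$ has more than $\kappa$ elements, apply (F2) to a random $\kappa$-subset of it. In either case, $\mathrm{opt}\ge(1-1/q)\mathrm{OPT}_t$. Since $f\ge0$, it follows that $\mathbb E[f(\widehat S_t)\mid\mathcal Y]\ge\lambda(1-1/q)\mathrm{OPT}_t$ whatever the sign of $\lambda$.

Lemma B.2 gives $\mathbb E\lambda\ge\alpha-2m/q$, so $\mathbb E[f(\widehat S_t)\mid\xi]\ge(\alpha-3m/q)\mathrm{OPT}_t$. Averaging over the good shifts of Lemma B.1 proves the theorem. □

## C OPTIMALITY AND PROOFS FOR SECTION 3

Let $F$ be the multilinear extension of $f$. Replace each element $u$ by a block of copies, and let $x_u(S)$ be the fraction of that block contained in $S$. The function $S\mapsto F(x(S))$ is normalized and nonnegative. It is submodular because $\partial_uF$ is nonincreasing in every coordinate.

### C.1 FROM ALGORITHMS TO STRATEGIES

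**Lemma C.1.** *If $0<\gamma<1/(m-1)$, then $\limsup_{k\to\infty}\rho_{\rm ins}(k,k^\gamma)\le\alpha_m$.*

*Proof.* Let $a$ be the limit superior, and take $k^\gamma$-consistent algorithms of ratio $a-o(1)$ along a sequence $k\to\infty$. Choose $\beta$ with $\gamma<\beta<1/(m-1)$. For a game with budget $\kappa$, put $n_1=\lfloor k/\kappa\rfloor$ and $n_j=\lceil k^{\beta(m-j)}\rceil$ for $j\ge2$. Then $k^\gamma n_{j+1}=o(n_j)$ for every $j<m$.

Define a strategy $\Pi_k$, which takes nothing if $k<\kappa$. In round $j$, it inserts $n_j$ copies of each element of $Y_j$ into the algorithm. The revealed part of $f$ suffices to answer all queries. It then reads the vector $x^j\in[0,1]^{Y_j}$ of selected fractions. For $j\ge2$, it rounds the coordinates independently. For $j=1$, it multiplies $x^1$ by $\kappa n_1/k=1-o(1)$, making its sum at most $\kappa$, and applies (F3).

Fix an instance and let $k$ grow. Only $\mathcal O(n_{j+1})$ insertions follow round $j$, so the final fractions differ from $(x^1,\dots,x^m)$ by $o(1)$. The copies of an optimal set become feasible after dropping $o(k)$ copies from the first batch, which changes each fraction by $o(1)$. Thus $\Pi_k$ has expected value at least $a\cdot\mathrm{opt}-o(1)$ on this instance.

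A strategy can be identified with a family of laws of $(A_1,\dots,A_j)$, one for each revealed prefix of an instance, such that each law is the marginal of those for its extensions. These families form a closed subset of a product of finite-dimensional simplices, which is compact. A cluster point of $(\Pi_k)$ has value at least $a\cdot\mathrm{opt}$ on every instance. □

### C.2 A HARD DIRECTED CUT

We overlay transitive tournaments on sliding windows. Their weights fade out smoothly, so that a cut gains little near the two ends.

**Lemma C.2.** *For every $\nu\ge2$, there are weights $w_{ij}\ge0$, for $1\le j<i\le\nu$, with total one, such that every $x\in[0,1]^\nu$ satisfies*
$$\sum_{j<i}w_{ij}\,x_i(1-x_j)\le\tfrac14+\mathcal O(\nu^{-2/3}).$$

*Proof.* We may assume that $\nu$ is large. Let $h=\lfloor\nu^{2/3}\rfloor$, $s=2h+1$ and $L=\lfloor\nu/2\rfloor$. We use $L+s\le\nu$ of the vertices, relabeled $-h,\dots,L+h$. Let $\omega(t)=\sin^2(\pi t/L)$ on $[0,L]$, and $\omega(t)=0$ elsewhere. For $t=1,\dots,L-1$, add weight $\omega(t)$ to every pair $j<i$ in the window $[t-h,t+h]$. The total weight is $\frac L2\binom s2$.

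Put $y_i=x_i-\frac12$. Below, $r$ ranges over $-h,\dots,h$. For any real $\lambda_t$, the sum of $x_i(1-x_j)$ over the pairs of window $t$ is
$$\frac14\binom s2+\sum_rr\,y_{t+r}-\frac12\Big(\sum_ry_{t+r}\Big)^2+\frac12\sum_ry_{t+r}^2\ \le\ \frac14\binom s2+\frac s8+\frac{\lambda_t^2}2+\sum_r(r-\lambda_t)y_{t+r}.$$
Choose $\lambda_t=-v\,\omega'(t)/\omega(t)$, where $v=\frac1s\sum_rr^2\le s^2$. Since $\omega'^2/\omega\le4\pi^2/L^2$, we have $\omega(t)\lambda_t^2=\mathcal O(s^4/L^2)$.

Multiply the window bounds by $\omega(t)$ and add them. Both $\omega$ and $\omega'$ vanish outside $(0,L)$, so the coefficient of $y_i$ is
$$\sum_r\big(r\,\omega(i-r)+v\,\omega'(i-r)\big).$$
The function $\omega'$ is $\mathcal O(L^{-2})$-Lipschitz on $\mathbb R$. Expanding around $i$, the two sums are $-sv\,\omega'(i)$ and $sv\,\omega'(i)$, each up to $\mathcal O(s^4/L^2)$. Every coefficient is therefore $\mathcal O(s^4/L^2)$.

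The cut value is thus at most $\frac L2\big(\frac14\binom s2+\frac s8\big)+\mathcal O(s^4/L)$. Dividing by the total weight gives $\frac14+\mathcal O(1/s+s^2/L^2)=\frac14+\mathcal O(\nu^{-2/3})$. □

**Lemma C.3.** *If the integers $\nu,C,k$ satisfy $2\le\nu\le C$ and $C^{2\nu}\le k$, then $\rho_{\rm ins}(k,C)\le\frac14+\mathcal O(\nu^{-2/3})$. One fixed directed cut instance witnesses this bound.*

*Proof.* Take the weights of Lemma C.2 and let $o_i=\sum_jw_{ij}$. For $o_i>0$, define
$$F_i(x)=\sum_{j<i}\frac{w_{ij}}{o_i}\,x_i(1-x_j)\in[0,1],\qquad F=\sum_{i:\,o_i>0}\nu^iF_i .$$
Give vertex $i$ a block of $n_i=C^{2(\nu-i)}$ copies, and insert the blocks in order. The objective $F(x(S))$ is a weighted directed cut function on at most $k$ elements.

Consider a $C$-consistent algorithm of ratio $a$ at the end of a block $i$ with $o_i>0$. This block alone has value $\nu^i$. The terms of $F$ with smaller index total at most $2\nu^{i-1}$, and those with larger index vanish. Hence $\mathbb EF_i\ge a-2/\nu$ at this time.

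At most $2n_i/C^2$ insertions remain, so each $x_j$ with $j\le i$ subsequently moves by at most $2/C\le2/\nu$. The final vector $x$ therefore satisfies $\mathbb EF_i(x)\ge a-6/\nu$. Multiplying by $o_i$, summing over $i$, and applying Lemma C.2 gives $a\le\frac14+\mathcal O(\nu^{-2/3})$. □

### C.3 PROOFS OF THE MAIN THEOREMS

**Proof of Theorem 3.1.** Fix $q\ge\max\{3,m\}$. Since $\gamma>1/m$, all large $k$ satisfy $R\ge2q^2$ and $4mq^2R+1\le k^\gamma$. Lemma B.1 and Theorem B.3 give $\liminf_k\rho(k,k^\gamma)\ge\alpha_m-4m/q$. Let $q\to\infty$. Together with Lemma C.1 and $\rho\le\rho_{\rm ins}$, this proves both limits.

Running Algorithm 1 with $\Pi^\star$, and letting $k$ and then $q$ grow, gives $\alpha_m\ge\frac14+\delta_m/64$ by Theorem A.8. For $m\ge5$, Lemma C.3 with $\nu=\lfloor(m-1)/2\rfloor$ and $C=\lfloor k^\gamma\rfloor$ gives $\alpha_m\le\frac14+\mathcal O(m^{-2/3})$. For smaller $m$ this bound is trivial.

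For $m=2$, choose a round by a fair coin, take a best feasible subset of its batch, and take nothing in the other round. Subadditivity gives ratio $1/2$. Conversely, let $Y_1=\{u\}$ and $f(\{u\})=1$. Since $Y_2$ may be empty, a strategy of ratio $\alpha$ takes $u$ with probability at least $\alpha$. If instead $Y_2=\{v\}$ and $F(x)=x_u+Mx_v(1-x_u)$, its value is at most $1+M(1-\alpha)$, while $\mathrm{opt}\ge M$. Letting $M\to\infty$ gives $\alpha\le1/2$. □

**Proof of Theorem 3.2.** For the algorithm, set $m=\lceil2\log k/\log C\rceil$ and $q=\lceil512m/\delta_m\rceil=\mathcal O(m^{5/3})$. For large $k$, we have $2\le m\le\log k$ and $C^{1/3}\le k^{1/m}\le C^{1/2}$. Also, $q^2=\mathcal O(\log^{10/3}k)$. Since $C\ge\log^{11}k$, it follows that $R\ge2q^2$ and $4mq^2R+1\le C$.

By Theorems A.8 and B.3, and since $\kappa\ge k/2$, Algorithm 1 with $\Pi^\star$ has ratio at least
$$\frac14+\frac{\delta_m}{128}-\mathcal O(1/k)=\frac14+\Omega\left(\Big(\frac{\log C}{\log k}\Big)^{2/3}\right).$$
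The first batch has at most $n$ elements, and the others together have at most $k$. One play, including its shares, thus takes polynomial time and $\mathcal O(nk)$ queries. At a given update, level $j$ is rebuilt with probability $1/d_j$ and then uses at most $qd_j$ plays. The expected number of queries is $\mathcal O(mqnk)=\mathcal O(nk\log^3k)$.

For the upper bound, set $\nu=\lfloor\log k/(2\log C)\rfloor$. If $\nu<2$, then $\log C/\log k>1/4$ and the bound is trivial. Otherwise $\nu\le\log k\le C$ and $C^{2\nu}\le k$, so Lemma C.3 applies. □
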